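# The Babai–Moran and Goldwasser–Sipser Theorems Fail for Certified Probabilistic Mechanisms in the Query Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *certified probabilistic mechanism* (CPM), as defined by Bell, Goldwasser, Kim and Watson, lets a verifier obtain one draw from a prescribed distribution with the help of an untrusted prover. They showed that the Fiat–Shamir transformation breaks such protocols. Ordinary interactive proofs can also be simplified without any hash function: their rounds can be halved, and their coins can be made public. *Is the same true of CPMs?* We show that it is not when the error must be negligible. Our lower bounds are unconditional and are proved for verifiers with query access to the input. We study correctness and soundness, and neither require nor claim secrecy.

1. For every $k$, a mechanism defined on a promise has a $k$-round public-coin CPM with exponentially small error. With $k-1$ rounds, even with private coins, a protocol of subexponential cost $C$ has error $\Omega(1/(kC)^2)$ against unbounded provers.
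2. A differentially private coin, biased by the number of distinct values among $N$ records, has a one-round private-coin CPM with zero error. With $r$ public-coin rounds and cost $C$, the error against unbounded provers is at least $C^{-O(r)}$, provided $C\ge\log N$ and $C^{O(r)}\le N$. At polylogarithmic cost, negligible error is possible with public coins exactly when $r=\omega(1)$.
3. The round hierarchy persists against efficient provers, under any stateless setup independent of the input, when the honest parties are efficient and use the mechanism's components as black boxes.

In contrast, both classical theorems hold for CPMs if inverse-polynomial error is tolerated.

## 1 Introduction

An auditor who receives one noisy statistic, or one output of a generative model, cannot tell by inspection whether it was drawn properly. Bell, Goldwasser, Kim and Watson [4] proposed to settle the matter by interaction. In their certified probabilistic mechanisms, a cheating prover can make the verifier reject, but cannot raise the probability of any set of outputs by more than a negligible amount.

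Interaction is the awkward part of this proposal. Public coins allow a randomness beacon to stand in for the auditor, so that third parties can check a release, and each round then means another wait for the beacon. The authors of [4] asked whether Fiat–Shamir removes the interaction. It does not, because the prover can rerun the protocol until it likes the outcome. They singled this out as a difference between certifying a sample and proving a statement.

How deep does the difference go? The theory of interactive proofs rests on two structural theorems. Babai and Moran [3] showed that the number of rounds can be halved at polynomial cost, so that all constant numbers of rounds are equivalent. Goldwasser and Sipser [11] showed that private coins can be made public with two additional messages. Neither proof looks inside the verifier, so both apply to verifiers that query a large database. Both proofs also rely on reducing the error by repetition, which has no evident meaning for a single sample.

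**This Work.** We show that **neither theorem extends to CPMs with negligible error**, and that both extend if the error may be inverse polynomial.

### 1.1 Our contributions

**The Model.** The prover knows a database $D$, and the verifier can query its cells. This idealizes a commitment with local openings. The verifier outputs a sample or rejects. A *round* is a verifier message followed by a prover message. The *cost* counts queries, communication and verifier coins. The *error* is the slack in correctness and soundness (Definition 2.1).

**Every Round Matters.** For every $k$, there is a mechanism for which $k$ rounds are exponentially more efficient than $k-1$ rounds at reaching exponentially small error. For languages, removing one round never costs more than a polynomial.

**Private Coins Matter.** One private-coin round can do more than any constant number of public-coin rounds. The separating mechanism outputs one bit, needs no promise, and is differentially private. The same example shows that public-coin CPMs admit no error reduction within constant rounds.

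**Prior Work.** To our knowledge, the only earlier lower bound on interaction in CPMs is the attack on Fiat–Shamir [4, Theorem 4.5]. It concerns one transformation, which removes all interaction. Our bounds cover all protocols in their respective models, and apply to the removal of a single round.

**Scope.** The definition in [4] also protects the prover against a cheating verifier. Our lower bounds hold without that requirement, and our protocols do not claim to meet it. The separations hold in query models, and so rule out relativizing transformations. An unconditional separation for polynomial-time verifiers with explicit inputs would imply $\mathsf P\ne\mathsf{PSPACE}$, since otherwise the verifier could run an optimal prover itself.

**Structure of Manuscript.** An overview and a discussion of related work complete the introduction. Section 2 fixes the model. Sections 3 and 4 prove the two main separations. Section 5 treats efficient provers, and Section 6 gives the positive result.

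### 1.2 Technical Overview of Contributions

**Theorem 1.** *For all $k,n\ge1$ there is a mechanism, defined on a promise, that has a $k$-round public-coin CPM of cost $O(kn)$ and error $2k/2^n$. Every $(k-1)$-round CPM for it whose cost $C$ satisfies $100k^3C^2\le2^n$ has error at least $1/(100k^2C^2)$.*

The mechanism reads the labels on a random path in a tree. The labels below each node are stored in replicas at hidden addresses, and each replica may have one wrong entry. If the prover names a replica before the verifier picks an edge, the wrong entry is almost never read. In the opposite order, the prover picks a replica that is wrong on that edge.

A general protocol may bind the prover to replicas indirectly, for instance through hashes. We therefore measure commitment by information, and show that only about $C$ nodes are *pinned* at any time. The root starts unpinned, and the last internal node on the path must end pinned. With $k-1$ rounds, some message pins a node on the path whose parent was still free. Just before sending it, the prover can guess the edge between them and can still change the parent's replica.

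**Theorem 2.** *Let $F_0(D)$ be the number of distinct values among the $N$ cells of $D$, where $N\ge16$ is a power of two. Consider the coin with bias $1/4+F_0(D)/2N$.*

- *It has a one-round private-coin CPM with two queries, cost $O(\log N)$ and zero error.*
- *For an absolute constant $c$, every $r$-round public-coin CPM of cost $C\ge\log N$, with $r\ge1$ and $C^{cr}\le N$, has error greater than $C^{-cr}$.*
- *For all $r\ge1$ and powers of two $G$, it has an $(r+2)$-round public-coin CPM of cost $\mathrm{poly}(r,G,\log N)$ and error $O(G^{-r/7})$.*

Thus, at polylogarithmic cost, public coins need $\omega(1)$ rounds for error negligible in $\log N$, and $\Omega(\log N/\log\log N)$ rounds for zero error.

Two cells with the same value contribute one to $F_0$, so the bias has a nonzero mixed second difference in such a pair. A public-coin protocol cannot reproduce this. Soundness forces all rarely rejected strategies to have nearly the same output distribution. Hence a cell matters only if the verifier would read it without being shown a reason, and this seldom happens to both cells of a random pair.

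The difficulty is that one pair contributes about $1/N$, which is far below the permitted error. We must add up the contributions of all pairs without adding up their errors. To do so, we replace the prover by a bounded-depth circuit, which reacts to few pairs in any execution.

**Theorem 3.** *For every $k\ge2$ there is a mechanism, given by black boxes with parameter $n$, that has a zero-error $k$-round public-coin CPM with an efficient prover. Suppose a $(k-1)$-round protocol for it makes $T$ black-box calls, where $kT\le2^{n/4}$ and $n$ is large. Then it has error at least $1/(20k^2T)$ against a prover that merely runs one honest round twice. This holds under any stateless setup independent of the black boxes.*

**Theorem 4.** *Suppose a mechanism has a $k$-round CPM of cost $C$ and error $\nu$. For all integers $b\ge1$ and all $\epsilon\in(0,1/2)$, it has a public-coin CPM with $\lceil(k+2)/b\rceil$ rounds, cost $(C/\epsilon)^{O(b)}$ and error $2\nu+\epsilon$. If the original is public-coin, $\lceil k/b\rceil$ rounds suffice.*

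So constant-round CPMs collapse to one public-coin round at inverse-polynomial error. For $k\ge2$, the bound in Theorem 1 is tight up to a polynomial.

### 1.3 Discussion and Related Works

**Constructions of CPMs.** The protocols of [4] have been extended to all efficiently samplable noise distributions [17] and made faster [19]. These works assume bounded provers and use the description of the sampler. Our results do not conflict with them.

**Rounds and Coins for Languages.** Aiello, Goldwasser and Håstad [2] separate $k$ from $o(k)$ rounds relative to an oracle, which is the most that [3] permits. Gur and Rothblum [13] give a round hierarchy for proofs of proximity, with polynomial gaps at constant rounds. Private coins can be made public in proofs of proximity [21]. Known advantages of private coins arise from private samples [5, 8], or from requiring that the prover's complexity be preserved [25]. Theorem 2 involves neither.

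**Protocols for Sampling.** Constant-round sampling protocols with weaker guarantees appear in [10, 14, 15]. Sanghvi and Vadhan [22] study rounds in two-party random selection, where either party may cheat and an output is always required. Chung, Lee, Lin and Wu [7] remark that no generic error reduction is known for verifying samples; see [1] for the role of error in relation problems. Negligible error was recently achieved for classical verification of quantum sampling, under computational soundness [6, 16].

**Borrowed Techniques.** Lemma 3.2 is a form of the density-restoring partition of Göös, Pitassi and Watson [12]. Tracking progress along a path is familiar from pointer chasing [18]. Construction 4.1 is the guess-my-preimage test behind Fortnow's upper bound protocol [9]. Isolating second-level Fourier coefficients by a small correlation follows Raz and Tal [20]. Section 5 extends the rerunning attack of [4]. Section 6 combines the arguments of [3, 10, 11] with the standard device of outputting one of many copies.

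**Open Questions.** We do not know whether the round hierarchy holds for one-bit mechanisms. Nor do we know whether $\omega(1)$ public-coin rounds can replace one private-coin round for every mechanism.

## 2 Preliminaries

**Protocols.** A mechanism $\mathsf M$ maps each database $D$ in some set, its *promise*, to a distribution on a finite set $Y$. In each round the verifier sends a possibly empty message and the prover sends a nonempty reply. Message lengths are fixed. After the last round the verifier may toss more coins and make more queries. It then produces $\mathbf{Output}\in Y\cup\{\bot\}$. The cost is the worst-case total of queries, bits exchanged and verifier coins. Logarithms are base two.

An $r$-round protocol is *public-coin* if the verifier's messages are fresh uniform strings $\omega_1,\dots,\omega_r$. We may then assume that the verifier draws a final string $\omega_{r+1}$ and makes all its queries afterwards.

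**Definition 2.1** (CPM with error $\nu$)**.** A protocol $(\mathsf P,\mathsf V)$ is a CPM for $\mathsf M$ with error $\nu$ if the following hold for every $D$ in the promise.

- *Correctness:* With the honest prover, $TV(\mathbf{Output},\mathsf M(D))\le\nu$.
- *Soundness:* For every prover and every $E\subseteq Y$, $\Pr[\mathbf{Output}\in E]\le\Pr[\mathsf M(D)\in E]+\nu$.

Provers are unbounded except in Section 5. Note that

$$TV(\mathbf{Output},\mathsf M(D))=\Pr[\mathbf{Output}=\bot]+\max_{E\subseteq Y}\big(\Pr[\mathbf{Output}\in E]-\Pr[\mathsf M(D)\in E]\big).\tag{1}$$

So our soundness condition is the cheating-prover condition of [4, Definition 3.1], with slack $\nu$.

**Bounded-Depth Circuits.** Circuits have negations and unbounded fan-in AND and OR gates. We use two published results. The first is the circuit form of approximate counting in the polynomial hierarchy.

**Fact 2.2** (Stockmeyer [23])**.** *For every $L\ge4$ there is a circuit of depth $O(1)$ and size $2^{(\log L)^{O(1)}}$ that, given an $L$-bit string of Hamming weight $w$, outputs in unary an integer in $[w,2w]$.*

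**Fact 2.3** (Tal [24])**.** *Let a $\pm1$-valued function $g$ have a circuit of depth $d$ and size $M$. For some $a=O(\log M)^d$ and all $\ell\ge1$,*

$$\sum_{|S|\ge\ell}\hat g(S)^2\le2\cdot2^{-\ell/a}\qquad\text{and}\qquad\sum_{|S|=\ell}|\hat g(S)|\le a^\ell.$$

The sensitivity $s_g(x)$ is the number of single-bit flips of $x$ that change $g$. Since $\mathbb E[s_g^2]=\sum_S|S|^2\hat g(S)^2$, Fact 2.3 gives $\mathbb E[s_g^2]=O(a^2)$.

## 3 A Round Hierarchy for Certified Probabilistic Mechanisms

Let $K=2^n$, and consider the tree whose nodes are the sequences in $[K]^{\le k}$. We identify the edge from $v$ to $(v,i)$ with the node $(v,i)$.

**Definition 3.1** (Path Mechanism)**.** The database has a cell $D(v,a,i)\in\{0,1,*\}$ for each internal node $v$, *key* $a\in[K^3]$ and index $i\in[K]$. The promise has three parts.

- Each row $D(v,a,\cdot)$ is either all $*$ or free of $*$. In the latter case $a$ is *valid* at $v$, and the row is a *replica*.
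- Every internal node has a valid key.
- There is a labeling $\pi$ of the edges by bits such that each replica at $v$ differs from $\pi(v,\cdot)$ in at most one entry.

The mechanism $\mathsf{Path}_k$ draws $i_1,\dots,i_k$ uniformly and sets $v_j=(i_1,\dots,i_j)$. For each $j$ it draws a uniform valid key $a_j$ at $v_{j-1}$. It outputs the path $v_0,\dots,v_k$ with the labels $D(v_{j-1},a_j,i_j)$.

**Construction 3.1.** For $j=1,\dots,k$, the prover sends a uniform valid key $a_j$ at $v_{j-1}$, and the verifier then draws $i_j$ publicly. The verifier reads the $k$ cells, rejects if it sees $*$, and otherwise outputs the labeled path.

**Theorem 3.1** (restated Theorem 1)**.** *Construction 3.1 is a $k$-round CPM for $\mathsf{Path}_k$ with cost $O(kn)$ and error $2k/K$. If $100k^3C^2\le K$, every $(k-1)$-round CPM for $\mathsf{Path}_k$ of cost $C$ has error $\nu\ge1/(100k^2C^2)$.*

The lower bound uses the following lemma.

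**Lemma 3.2.** *Let $S$ be a subset of density $\mu>0$ of a finite product $\prod_vA_v$, where each $|A_v|=K^2$. Then $S$ can be partitioned into pieces, each with a set $J$ of pinned coordinates, such that:*

1. *for $s$ uniform in a piece, every $v\notin J$ and every $a$, we have $\Pr[s_v=a]\le1/K$;*
2. *for the piece containing a uniform $s\in S$, we have $\mathbb E|J|\le(\log(1/\mu)+\log e)/\log K$.*

*If $\mu=1$, there is one piece and $J=\emptyset$.*

*Proof.* Let $R$ be the part of $S$ not yet assigned. Choose an inclusion-maximal $J$ for which some assignment $\alpha$ has $\Pr_{s\in R}[s_J=\alpha]\ge K^{-|J|}$. The empty set qualifies, so such a $J$ exists. Make $\{s\in R:s_J=\alpha\}$ a piece, and repeat. Maximality gives item 1.

The density of this piece is at least $\mu(R)K^{-|J|}$ and at most $K^{-2|J|}$. Hence $|J|\log K\le\log(1/\mu)+\log(|S|/|R|)$. Over uniform $s\in S$, the last term has mean at most $|S|^{-1}\sum_{i=1}^{|S|}\log(|S|/i)\le\log e$. If $\mu=1$, the first step has $J=\emptyset$. □

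*Proof of Theorem 3.1.* **Upper Bound:** Correctness is perfect. Whatever the prover does, the indices are uniform and $i_j$ is independent of $a_1,\dots,a_j$ and the earlier indices. So the verifier accepts a label that disagrees with $\pi$ with probability at most $k/K$. The mechanism is also within $k/K$ of a uniform path labeled by $\pi$. This gives error $2k/K$.

For the lower bound, assume $\nu\le1/10$. Note that $C/K\le1/100$.

**Step 1: A prover with many choices.** For each internal node $v$, draw a uniform set $A_v\subseteq[K^3]$ of size $K^2$ and a uniform $s_v\in A_v$. Let $D_s$ be the database whose only valid key at $v$ is $s_v$. Let $D_A$ be the database whose valid keys at $v$ are $A_v$. In both, every replica is all zero. Let $\mathsf P_s$ be the honest prover for $D_s$.

On $D_s$, the verifier outputs a path with all labels zero with probability at least $9/10$. Given $s$, this execution is independent of the other keys in $A$, so it queries one of them with probability at most $C/K$. Unless it does, the execution is unchanged when the verifier queries $D_A$.

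Call the execution of $\mathsf P_s$ with a verifier querying $D_A$ the *reference execution*. Let $\mathsf{Good}$ be the event that it outputs a path with all labels zero, and that every valid key it queries at a node $v$ equals $s_v$. Fix $A$ and the prover's coins so that

$$\Pr[\mathsf{Good}]\ge0.89$$

over uniform $s\in\prod_vA_v$ and the verifier's coins $\omega$.

Let $Q$ be the set of edges that the reference execution queries under a valid key. Draw a labeling $\pi$ independently, giving each edge the label 1 with probability $1/(C+1)$. Say that $\pi$ *isolates* an edge $g$ if $\pi(g)=1$ and $\pi$ vanishes on $Q\setminus\{g\}$. For any fixed $Q$ and $g$,

$$\Pr_\pi[\pi\text{ isolates }g]\ge\frac1{C+1}\Big(1-\frac1{C+1}\Big)^C\ge\frac1{6C}.\tag{2}$$

Call an output *false* if it reports 0 on an edge where $\pi$ is 1. On any database that meets the promise with labeling $\pi$, the mechanism's output is false with probability at most $k/K$.

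Suppose that, with probability at least $1/4$, $\mathsf{Good}$ holds and the last edge of the output is not in $Q$. Run $\mathsf P_s$ on the database with valid keys $A$ and every replica equal to $\pi$. By (2), for some $\pi$ the output is false with probability at least $1/(24C)$. On this database the mechanism's output is never false, so $\nu\ge1/(24C)$ and we are done. We may therefore assume

$$\Pr[\mathsf{Good}\text{ and the verifier queries key }s_{v_{k-1}}\text{ at }v_{k-1}]\ge0.64.\tag{3}$$

**Step 2: Few nodes are pinned.** In the reference execution the verifier's database does not depend on $s$. So the pairs $(s,\omega)$ that produce a partial transcript $\tau$ form a product set $S(\tau)\times\Omega(\tau)$. Here $S(\tau)$ consists of those $s$ for which $\mathsf P_s$ gives the replies in $\tau$. Given $\tau$, the vector $s$ is uniform on $S(\tau)$ and independent of $\omega$.

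Let $\tau_t$ be the transcript up to the verifier's message in round $t$. Let $\tau_t^+$ also include the reply, and let $\tau_0^+$ be empty. Partition $S(\tau_t^+)$ by Lemma 3.2, and let $J_t$ be the pinned set of the piece containing $s$. Then $J_0=\emptyset$. Both $J_{t-1}$ and $J_t$ are functions of $(s,\tau_t)$.

Given $\omega$, the transcript is determined by the prover's bits. Hence

$$\mathbb E\log\frac1{\mu(S(\tau_t^+))}=I(s;\tau_t^+)\le I(s;\tau_t^+\mid\omega)\le C.$$

Since $\log K\ge6$, it follows that $\mathbb E|J_t|\le C$.

**Step 3: Some round pins a child of a free node.** Condition on $\tau_{k-1}^+$, on the piece, and on $\omega$. All queries are now fixed, while $s$ is uniform on the piece. So the verifier queries key $s_v$ at some $v\notin J_{k-1}$ with probability at most $C/K$. By (3),

$$\Pr[\mathsf{Good}\text{ and }v_{k-1}\in J_{k-1}]\ge1/2.$$

For $k=1$ this contradicts $J_0=\emptyset$. For $k\ge2$, since $v_0\notin J_0$, there is a $t\in[k-1]$ for which the event

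$$\mathcal E=\{\mathsf{Good},\ v_{t-1}\notin J_{t-1},\ v_t\in J_t\}$$

has probability at least $1/(2k)$.

Let $g$ be a uniform element of $J_t$. By Cauchy–Schwarz,

$$\Pr[\mathcal E\text{ and }g=v_t]=\mathbb E\big[\mathbf 1_{\mathcal E}/|J_t|\big]\ge\frac{\Pr[\mathcal E]^2}{\mathbb E|J_t|}\ge\frac1{4k^2C}.$$

By averaging, we may take $g$ to be a function of $(s,\tau_t)$. We leave $g$ undefined unless it has depth $t$ and its parent lies outside $J_{t-1}$; this does not lower the probability.

Let $\mathsf{Win}$ be the event that $\mathsf{Good}$ holds, $g$ is defined, $g=v_t$, and $\pi$ isolates $g$. By (2), we can fix $\pi$ so that

$$\Pr[\mathsf{Win}]\ge\frac1{24k^2C^2}.$$

**Step 4: The database.** Draw $c_v(a)\in[K]$ uniformly and independently for all $v$ and all $a\in A_v$. Let $D$ have valid keys $A$. Let the replica with key $a$ at $v$ be $\pi(v,\cdot)$ with entry $c_v(a)$ set to zero. Then $D$ meets the promise.

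Given $\tau_t$, call $s$ *usable* if $g(s,\tau_t)=(v,i)$ is defined and $c_v(s_v)=i$. Suppose $(s,\omega)$ satisfies $\mathsf{Win}$, and $s$ is usable for the resulting $\tau_t$. Then $D$ and $D_A$ agree on every query of the reference execution:

- a query with an invalid key returns $*$ in both;
- a query with a valid key on an edge other than $g$ returns 0, because $\pi$ isolates $g$;
- a query with a valid key on $g$ uses the key $s_v$, by $\mathsf{Good}$, and that entry was set to zero.

So $\mathsf P_s$ with coins $\omega$ produces a false output on $D$.

**Step 5: The attack.** Put $u(s)=\Pr_\omega[\mathsf{Win}\mid s,\tau_t]$. The cheating prover draws a uniform $s^0$ and follows $\mathsf P_{s^0}$ for $t-1$ rounds. On seeing $\tau_t$, it finds the piece of $S(\tau_{t-1}^+)$ that contains $s^0$. It picks a usable $s^*$ in this piece with $u(s^*)$ maximal, and follows $\mathsf P_{s^*}$ from then on. If there is none, it gives up, and we put $u(s^*)=0$.

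Fix $s^0$, and a prefix $\tau_t$ that can occur with it in the reference execution. The provers $\mathsf P_{s^0}$ and $\mathsf P_{s^*}$ give the same replies within $\tau_t$. Take any $\omega\in\Omega(\tau_t)$ for which $(s^*,\omega)$ satisfies $\mathsf{Win}$. By Step 4, the attack on $D$ with coins $\omega$ passes through $\tau_t$ and ends in a false output. These sets of coins are disjoint for different $\tau_t$. So the attack succeeds with probability at least $\mathbb E[u(s^*)]$, where $(s^0,\tau_t)$ is distributed as in the reference execution.

Now fix $\tau_t$, a piece, and $x\in(0,1]$. Suppose a fraction $\gamma$ of the piece has $u(s)\ge x$. Each such $s$ has $g=(v,i)$ defined, and so determines a pair $(v,s_v)$ with $v$ unpinned. By Lemma 3.2, one pair accounts for at most a $1/K$ fraction of the piece. Hence at least $\gamma K$ distinct pairs occur.

Choose one $s$ for each pair. These are usable independently, each with probability $1/K$. Therefore

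$$\Pr_c[u(s^*)\ge x]\ge1-e^{-\gamma}\ge\gamma/2.$$

Integrating over $x$, and averaging over $\tau_t$ and the piece, gives $\mathbb E[u(s^*)]\ge\Pr[\mathsf{Win}]/2$. For some choice of $c$, soundness then implies

$$\nu\ge\frac1{48k^2C^2}-\frac kK\ge\frac1{100k^2C^2}.\qquad\square$$

**Remark 3.1** (Shared Randomness)**.** The proof bounds only the prover's bits and the queries to the database. It therefore still applies with a common random string or a random oracle, which can be treated as part of the verifier's first message.

## 4 Private Coins versus Public Coins

Let $N\ge16$ be a power of two and let $D\in\{0,\dots,N\}^N$. The mechanism $\mathsf{Distinct}(D)$ outputs 1 with probability $1/4+F_0(D)/2N$, and 0 otherwise. Changing a cell changes $F_0$ by at most one, so the mechanism is $(2/N)$-differentially private.

### 4.1 One Round with Private Coins

**Construction 4.1.** The verifier picks a uniform cell $x$ and sends $D(x)$. The prover returns a cell $x'$ with that value. The verifier rejects if $D(x')\ne D(x)$. Otherwise it takes the bit $\mathbf 1[x'=x]$, flips it with probability $1/4$, and outputs the result.

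**Theorem 4.1** (Theorem 2, first part)**.** *Construction 4.1 has zero error.*

*Proof.* It suffices to consider deterministic provers. Take a value that occurs $z\ge1$ times. If the prover answers it validly, it contributes $1/N$ to the probability that the unflipped bit is 1, and $(z-1)/N$ to the probability that it is 0. Otherwise it contributes to neither. So these probabilities are at most $F_0/N$ and $1-F_0/N$, with equality for the honest prover. The final flip preserves this domination. □

### 4.2 A Lower Bound for Public Coins

**Theorem 4.2** (Theorem 2, second part)**.** *There is an absolute constant $c$ such that the following holds. If $r\ge1$, $C\ge\log N$ and $C^{cr}\le N$, then every $r$-round public-coin CPM for $\mathsf{Distinct}$ of cost $C$ has error $\nu>C^{-cr}$.*

Fix such a protocol, and write $\omega=(\omega_1,\dots,\omega_{r+1})$. The *record* of an execution consists of its transcript, the verifier's queries and their answers, and its output. It has $O(C^2)$ bits.

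**Lemma 4.3** (A Shallow Prover)**.** *There is a deterministic prover $\mathsf P^*$ that is rejected with probability at most $2^{r+1}\nu$ on every $D$. For each fixed $\omega$, every bit of its record is computed from $D$ by a circuit of depth $O(r)$ and size $2^{C^{O(1)}}$.*

*Proof.* Define a number $R$ at every node of the game tree. At a leaf, $R$ indicates rejection. At a prover node, $R$ is the minimum over the children. At a verifier node, $R$ is the estimate from Fact 2.2 of the sum over the children. The prover $\mathsf P^*$ moves to the first child that minimizes $R$.

By induction, $R$ is at least the number of coin continuations on which $\mathsf P^*$ is rejected. It is also at most $2^{r+1}$ times the corresponding number for an optimal prover. Correctness now gives the rejection bound.

Write all values in unary, with $2^{O(C)}$ bits each. A minimum is then a bitwise AND, and a sum is the weight of a concatenation. The verifier's behavior at a leaf is a decision tree that reads $O(C^2)$ bits of $D$. So all values of $R$ have circuits of the stated depth and size. Each bit of the record is an OR, over transcripts, of an AND of comparisons between these values and one such decision tree. □

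Let $\tau$ be a partial transcript at which the prover is about to move. When $\mathsf P^*$ continues from $\tau$ on $D$, let $p_y(\tau,D)$ be the probability of the output $y\in\{0,1,\bot\}$. Let $q(\tau,D,x)$ be the probability that cell $x$ is queried. Let $U_y(\tau,D)$ be the largest probability of the output $y$ that any prover can achieve from $\tau$. Define the *slack*

$$e(\tau,D)=(U_0-p_0)+(U_1-p_1)+p_\bot\in[0,3].$$

Let $\bar e(D,\omega)$ be the sum of the slacks at the $r$ prover moves in the execution of $\mathsf P^*$.

**Lemma 4.4** (Rigidity)**.** *For every $D$, we have $\mathbb E_\omega[\bar e^2]\le3r^22^{r+3}\nu$. If $D$ and $D'$ differ only in cell $x$, then for every $\tau$,*

$$|p_1(\tau,D')-p_1(\tau,D)|\le q(\tau,D,x)+e(\tau,D)+e(\tau,D').$$

*Proof.* Fix a round $t$. A prover may follow $\mathsf P^*$ before round $t$ and then maximize the probability of $y$. Soundness for $y=0$ and $y=1$ gives $\mathbb E[U_0+U_1]\le1+2\nu$. So the expected slack in round $t$ is at most $2\nu+2\cdot2^{r+1}\nu\le2^{r+3}\nu$. Since $\bar e\le3r$, the first claim follows.

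On $D'$, a prover may play as $\mathsf P^*$ would on $D$. The verifier's messages do not depend on the database, so the outcome is the same as on $D$ unless $x$ is queried. For $y\in\{0,1\}$, therefore,

$$p_y(\tau,D')+e(\tau,D')\ge U_y(\tau,D')\ge p_y(\tau,D)-q(\tau,D,x).$$

The case $y=1$ gives one side of the second claim. The case $y=0$ gives the other, because $p_1(\tau,D')\le1-p_0(\tau,D')$ and $1-p_0(\tau,D)\le p_1(\tau,D)+e(\tau,D)$. □

*Proof of Theorem 4.2.* Suppose that $\nu\le C^{-cr}$, where $c$ is a sufficiently large constant.

**Step 1: The databases.** Let $m=N/2-1$. A *placement* arranges the first $2m$ cells into ordered pairs $(x_j,x_j')$, for $j\in[m]$. Given $b=(b_j,b_j')_{j\in[m]}\in\{0,1\}^{2m}$, set

$$D_b(x_j)=j\,b_j,\qquad D_b(x_j')=j\,b_j',$$

and set the last two cells to zero. Then $F_0(D_b)=1+\sum_j(b_j\vee b_j')$.

For a function $g$ of $b$, write $\partial_jg=g^{11}-g^{10}-g^{01}+g^{00}$. The superscript gives the setting of pair $j$. Let $p(b)$ be the probability that $\mathsf P^*$ produces the output 1 on $D_b$. We will obtain contradictory estimates of

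$$\Delta=\sum_j\mathbb E_b[\partial_jp].$$

Fix a placement and $\omega$. Call pair $j$ *live* at $b$ if its four settings do not all give the same record. Let $L(b,\omega)$ be the number of live pairs. There is $\Lambda=C^{O(r)}$, with an absolute implied constant, such that

$$\mathbb E_b[L^2]\le\Lambda^2\qquad\text{and}\qquad\sum_{|S|=\ell}|\hat p(S)|\le\Lambda^\ell\quad(\ell\ge1).\tag{4}$$

To see this, note that each bit of $D_b$ is a constant or a bit of $b$. So Lemma 4.3 gives circuits in $b$. The second bound follows from Fact 2.3, since $p$ is an average of such circuits.

For the first bound, fix a bit of the record and a nonzero shift $a\in\{0,1\}^2$. Write $b=b^0\oplus(z_1a,\dots,z_ma)$, with $b^0$ and $z\in\{0,1\}^m$ uniform. The number of pairs whose shift by $a$ changes the chosen bit is the sensitivity of a circuit in $z$. Its second moment is $C^{O(r)}$ by Fact 2.3. Finally, $L$ is at most the sum of $O(C^2)$ such quantities.

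**Step 2: $|\Delta|\ge1/6$ for every placement.** Let $M(b)=1/4+F_0(D_b)/2N$. By Lemma 4.3 and (1), $|p-M|\le\nu':=2^{r+2}\nu$ everywhere. For $\eta\in[0,1]$, put

$$\phi_g(\eta)=\mathbb E_b\Big[g(b)\prod_j\big(1+\eta(-1)^{b_j+b_j'}\big)\Big].$$

This is the mean of $g$ under a probability distribution, so $|\phi_p-\phi_M|\le\nu'$.

The coefficient of $\eta$ in $\phi_g$ is $\frac14\sum_j\mathbb E[\partial_jg]$. The function $\phi_M$ is affine, with slope $-m/8N$. The coefficient of $\eta^\ell$ in $\phi_p$ is a sum of distinct Fourier coefficients of level $2\ell$, so by (4) its absolute value is at most $\Lambda^{2\ell}$. Comparing the values at $0$ and at $\eta=10^{-3}\Lambda^{-4}$ gives

$$\Big|\frac\Delta4+\frac m{8N}\Big|\le\frac{2\nu'}\eta+2\eta\Lambda^4\le0.004.$$

Since $m/2N\ge1/5$, we get $|\Delta|\ge1/6$.

**Step 3: The contribution of one pair.** Fix a placement, an index $j$ and the bits outside pair $j$. Write $x=x_j$ and $x'=x_j'$. Run $\mathsf P^*$ on the four databases $D^{00},D^{10},D^{01},D^{11}$ with the same coins. Define two events:

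- $B_j$: runs $00$ and $10$ have different records, and at least one of them queries $x'$;
- $B_j'$: runs $00$ and $01$ have different records, and at least one of them queries $x$.

Let $q_t(z)$ be the probability that run $00$ queries cell $z$, conditioned on $\omega_1,\dots,\omega_t$.

Suppose first that the four runs have the same transcript. If run $00$ queries neither $x$ nor $x'$, all four outputs agree. Suppose it queries $x$. Then runs $00$ and $10$ have different records. Unless $B_j$ occurs, neither of them queries $x'$, so run $01$ has the output of run $00$, and run $11$ has the output of run $10$. The case of $x'$ is symmetric. Hence the mixed difference of the indicator of the output 1 has absolute value at most $2(\mathbf 1_{B_j}+\mathbf 1_{B_j'})$.

Suppose instead that the prover's messages first differ in round $t$. This event is determined by $\omega_1,\dots,\omega_t$, and implies that $j$ is live. Let $\tau$ be the common transcript before that message. The conditional mean of the mixed difference is $\partial_jp_1(\tau,\cdot)$. Apply Lemma 4.4 to $(D^{10},D^{11})$ and to $(D^{00},D^{01})$:

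$$|\partial_jp_1(\tau,\cdot)|\le q(\tau,D^{10},x')+q_t(x')+\sum_we(\tau,D^w).$$

If run $10$ queries $x'$ and run $00$ does not, then $B_j$ occurs. So

$$q(\tau,D^{10},x')\le q_t(x')+\Pr[B_j\mid\omega_1,\dots,\omega_t].$$

The same estimates hold with the two cells exchanged, and we use the better of the two. For any $\delta>0$ and $u,v\ge0$, we have $\min(u,v)\le\delta+uv/\delta$. Combining both cases,

$$|\partial_jp|\le2\Pr[B_j]+2\Pr[B_j']+\mathbb E\Big[\mathbf 1_{j\text{ live}}\Big(2\delta+\sum_w\bar e(D^w,\omega)\Big)\Big]+\frac2\delta\sum_{t=1}^r\mathbb E[q_t(x)q_t(x')].\tag{5}$$

**Step 4: Summing over the pairs.** Take $\delta=1/(100\Lambda)$. Sum (5) over $j$, and average over $b$ and a uniform placement.

Whether $j$ is live does not depend on the setting of pair $j$. So the third terms add up to

$$2\delta\,\mathbb E[L]+4\,\mathbb E\big[L\cdot\bar e(D_b,\omega)\big]\le0.02+4\Lambda\sqrt{3r^22^{r+3}\nu}\le0.03,$$

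by (4), Lemma 4.4 and Cauchy–Schwarz.

For the other terms, condition on $D^{00}$ and $\omega$. By symmetry, $(x,x')$ is a uniform pair of distinct zero cells among the first $2m$ cells. Except with probability $e^{-\Omega(m)}$, there are at least $m/2+1$ such cells.

The function $q_t$ is now fixed, because $\mathsf P^*$ depends on the database and not on the placement. Its values sum to at most $C$. Hence

$$\mathbb E[q_t(x)q_t(x')]\le4C^2/m^2+e^{-\Omega(m)}.$$

Condition further on $x$. This fixes runs $00$ and $10$, which together query at most $2C$ cells, and $x'$ is still uniform among the other zero cells. If these two records differ, $j$ is live. Hence

$$\Pr[B_j]\le(4C/m)\Pr[j\text{ live}]+e^{-\Omega(m)},$$

and the same holds for $B_j'$.

Altogether, since $m\ge C^{cr}/3$,

$$\mathbb E|\Delta|\le0.03+O(\Lambda rC^2/m)+O(\Lambda rm)\,e^{-\Omega(m)}<1/6.$$

This contradicts Step 2. □

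### 4.3 A Matching Public-Coin Protocol

**Theorem 4.5** (Theorem 2, third part)**.** *For all $r\ge1$ and powers of two $G$, $\mathsf{Distinct}$ has an $(r+2)$-round public-coin CPM of cost $\mathrm{poly}(r,G,\log N)$ and error $O(G^{-r/7})$.*

*Proof.* Put $\epsilon=G^{-r/7}$; we may assume $\epsilon\le1/2$. Let $S_1$ be the set of values in $D$. Let $S_0$ be the set of cells whose value also occurs in an earlier cell. Then $|S_1|=F_0$ and $|S_0|=N-F_0$. Membership in either set has a witness that can be checked with two queries. The protocol is as follows.

1. The prover claims sizes $n_0,n_1\ge0$ with $n_0+n_1=N$. The verifier draws $y\in\{0,1\}$ with probability $n_y/N$.
2. Let $H$ be the largest power of two not exceeding $\max(1,\epsilon^3n_y)$. The verifier sends a pairwise independent hash function into $[H]\times[G]^r$. The initial *bucket* consists of the elements whose first hash coordinate is 1.
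3. In each of $r$ rounds, the prover splits the current bucket by the next hash coordinate and claims the number of elements of $S_y$ in each part. The first claims must total at least $(1-\epsilon)n_y/H$. Later claims must total the claim for the current bucket. The verifier moves to a part with probability proportional to its claim.
4. The final claim must be 1, and the prover must exhibit a member of $S_y$ in the final bucket. The verifier outputs $y$, flipped with probability $1/4$.

By backward induction, a prover in a bucket $X$ with claim $z$ is accepted with probability at most $|S_y\cap X|/z$. The initial bucket contains $|S_y|/H$ members on average. So the verifier draws $y$ and accepts with probability at most $|S_y|/((1-\epsilon)N)$. This gives soundness error $O(\epsilon)$.

The honest prover reports true counts. By Chebyshev's inequality, its first total is too small with probability at most $\epsilon$. The expected number of colliding pairs of members in the initial bucket is at most $(2\epsilon^{-3})^2G^{-r}=4\epsilon$. So it is rejected with probability $O(\epsilon)$, and (1) gives correctness. Implementing the random choices with $\mathrm{poly}(r,G,\log N)$ fair coins adds error at most $\epsilon$. □

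## 5 Efficient Provers Cannot Save a Round Either

The attack of Section 3 is inefficient. We now give a hierarchy that cryptographic assumptions cannot circumvent, as long as the components of the mechanism are used as black boxes.

**Definition 5.1** (Named Path Mechanism)**.** Let $K=2^n$. A node is a sequence of at most $k$ *names* from $[K^2]$. For each node $v$ of length less than $k$, an instance specifies:

- a set $Y_v\subseteq[K^2]$ of $K$ valid child names;
- a set $A_v\subseteq[K^2]$ of $K$ valid keys;
- a bijection $\sigma_{v,a}:[K]\to Y_v$ for each $a\in A_v$.

Both parties can call $\mathsf{Read}(v,a,i)$, which returns $\sigma_{v,a}(i)$ if $a\in A_v$ and $*$ otherwise. Only the prover can call $\mathsf{Key}(v)$, which returns a fresh uniform element of $A_v$. The mechanism outputs a uniform path $v_0,\dots,v_k$ of valid children, starting at the empty sequence.

A *stateless setup* consists of arbitrary strings and fixed oracles given to the parties, sampled independently of the instance. It may include reference strings, correlated keys and random oracles. Probabilities are also taken over the setup.

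**Theorem 5.1** (restated Theorem 3)**.** *Let $k\ge2$. The named path mechanism has a zero-error $k$-round public-coin CPM that makes $O(k)$ calls. Consider any $(k-1)$-round protocol with a stateless setup whose honest parties make at most $T$ calls in total, where $kT\le K^{1/4}$ and $n$ is large. Its error is at least $1/(20k^2T)$, even if soundness is required only against provers that run the honest code, repeat one round, and evaluate a pairwise independent hash function.*

*Proof.* **Upper Bound:** At each node the prover sends a key, and the verifier then draws an index and reads the child. Every valid key yields a uniform child, so no path is output with probability above $K^{-k}$. The honest prover is never rejected.

**Two levels in one round.** Let the protocol have error $\nu\le1/10$, and draw the instance uniformly. Call an execution *lucky* if a call or the output uses a valid key or child name before a call has returned it. Each such guess succeeds with conditional probability at most $2/K$. So an honest execution is lucky with probability $O(kT/K)$.

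With probability at least $1/2$, the execution is not lucky and outputs a valid path. In that case $\mathsf{Key}$ was called on each of $v_0,\dots,v_{k-1}$, and the first such calls came in this order. There are only $k-1$ rounds. So there are $t,j\in[k-1]$ such that, with probability at least $1/(2k^2)$, the first calls on $v_{j-1}$ and $v_j$ both occur in round $t$.

**The attack.** Let $h$ be a pairwise independent hash function from nodes to $\pm1$. In round $t$, the cheating prover runs the honest code twice from the same state, with fresh answers from $\mathsf{Key}$. It picks $\ell\in[T]$ uniformly and lets $g$ be the argument of the $\ell$th $\mathsf{Key}$ call in the first run.

We regard $g$ as defined only if this call exists, $g$ has length $j$, and $\mathsf{Key}$ was not called on its parent before round $t$. Otherwise we put $h(g)=0$. The prover keeps the first run with probability $(1+h(g))/2$, and otherwise keeps the second. It then continues honestly.

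**Analysis.** Imagine completing both runs. Each completion is distributed as an honest execution. Let $v^{(1)}$ and $v^{(2)}$ be the nodes of length $j$ in their outputs, undefined on rejection. By the choice of $t$ and $j$,

$$\Pr[g=v^{(1)}]\ge1/(2k^2T).$$

We claim that $\Pr[g=v^{(2)}]\le\nu+O(kT^2/K)$. Discard the events that the second output is an invalid path or that either execution is lucky. Then $g=v^{(2)}$ requires both executions to read the name of $g$, using keys obtained after they split.

Expose the first execution to the end of round $t$, and then the rest of the second. With probability at most $T^2/K$, a $\mathsf{Key}$ call after the split in the second execution repeats a key from the first. Otherwise the second execution uses unexposed bijections at the parent of $g$. Each of its new reads there returns the name of $g$ with probability at most $1/(K-T)$. This proves the claim.

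Let $Z=h(v_j)$ for the output of the attack, with $Z=0$ on rejection. Both completions are independent of $h$. By pairwise independence,

$$\mathbb E[Z]=\tfrac12\big(\Pr[g=v^{(1)}]-\Pr[g=v^{(2)}]\big).$$

Averaged over $h$, each run is kept with probability $1/2$, so the attack is rejected with probability at most $\nu$.

Let $E$ be the set of paths with $h(v_j)=1$. On average over $h$, the mechanism gives $E$ probability $1/2$, and the attack gives it probability at least $(1+\mathbb E[Z]-\nu)/2$. Soundness holds for each instance and each $h$, so

$$3\nu\ge\mathbb E[Z]\ge\frac1{4k^2T}-\frac\nu2-O(kT^2/K).$$

For large $n$ this gives $\nu\ge1/(20k^2T)$. □

## 6 Recovering the Classical Theorems at Inverse-Polynomial Error

**Lemma 6.1** (Making Coins Public)**.** *A $k$-round CPM of cost $C$ and error $\nu$ yields a $(k+2)$-round public-coin CPM of cost $\mathrm{poly}(C/\epsilon)$, soundness error $\nu+2\epsilon$ and correctness error $2\nu+5\epsilon$.*

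*Proof.* Consider $t$ parallel copies of the protocol, with $t$ a power of two, using $\ell\le tC$ coins in total. Put $\Gamma=4(\ell+1)(k+1)/\epsilon$. Choose $t=\mathrm{poly}(C/\epsilon)$ so that $\Gamma^{k+1}e^{-2\epsilon^2t}\le\epsilon$.

For $i=1,\dots,k+1$, the prover announces an integer $\ell_i\in[0,\ell]$ and receives a pairwise independent hash function $h_i$ with $\ell_i$ output bits. It returns $\beta_i$ with $h_i(\beta_i)=0$ and, if $i\le k$, a reply $m_i$. The verifier checks that the parallel verifier, with coins $\beta_{k+1}$ and these replies, sends $\beta_1,\dots,\beta_k$. It also checks that $\sum_i\ell_i\ge\ell-(k+1)\log\Gamma$. It then outputs the result of a uniformly chosen copy.

**Soundness:** Fix an event $\mathcal E$ on the $t$ results. For a partial transcript $\tau$ of the parallel protocol, let $w(\tau)$ be the largest number of consistent coin strings that a prover can steer into $\mathcal E$. Then

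$$w(\tau)=\sum_\beta\max_mw(\tau\beta m).\tag{6}$$

Each $\beta$ passes $h_i$ with probability $2^{-\ell_i}$. By backward induction, a prover that still owes $d$ hash bits passes the checks with results in $\mathcal E$ with probability at most $2^{-d}w(\tau)$. So the emulation multiplies the optimal probability of $\mathcal E$ by at most $\Gamma^{k+1}$.

For a product of nonnegative payoffs over the copies, recursion (6) factors. The Chernoff bound therefore applies to the parallel protocol: more than $(\Pr[\mathsf M(D)\in E]+\nu+\epsilon)t$ results lie in $E$ with probability at most $e^{-2\epsilon^2t}$. This gives soundness error $\nu+2\epsilon$.

**Correctness:** The honest prover draws and fixes the coins of the original provers. Let $n(\tau)$ count the verifier coin strings consistent with $\tau$. Group the possible next messages by $\lfloor\log n(\tau\beta)\rfloor$. The group of largest total has some number $B$ of members, each with $n(\tau\beta)\ge n(\tau)/(2(\ell+1)B)$.

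The prover announces the largest $\ell_i$ with $2^{\ell_i}\le\max(1,\epsilon B/(k+1))$. By Chebyshev's inequality, some member hashes to zero except with probability $\epsilon/(k+1)$. That member has $n(\tau\beta)\ge n(\tau)2^{-\ell_i}/\Gamma$. The count starts at $2^\ell$ and ends at 1, so the check on $\sum_i\ell_i$ passes.

Now apply the soundness calculation with the honest replies held fixed. It shows that more than $(\nu+\epsilon)t$ copies reject with probability at most $\epsilon$. The total rejection probability is thus at most $\nu+3\epsilon$, and (1) completes the proof. □

**Lemma 6.2** (Merging Rounds)**.** *A $k$-round public-coin CPM of cost $C$ yields a $\lceil k/b\rceil$-round public-coin CPM of cost $(C/\epsilon)^{O(b)}$. The correctness error is unchanged, and the soundness error grows by at most $2\epsilon$.*

*Proof.* Together with $\omega_1$, the verifier sends a list of $t$ independent candidates for each of $\omega_2,\dots,\omega_k$. Its later messages are uniform indices into these lists. For each block of $b$ original rounds, the prover sends at once its replies to all possible index prefixes in the block. The verifier then draws the indices. With the honest prover, the selected transcript has its original distribution.

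Fix $D$ and $E$. Let $\mathrm{val}(\tau)$ be the optimal probability of an output in $E$ from $\tau$ in the original protocol. Take $t$ to be a sufficiently large power of two with $t=O(k^2\epsilon^{-2}(C+\log(1/\epsilon)))$. There are $2^{O(C)}$ partial transcripts. By Hoeffding's inequality, except with probability $\epsilon$, the average of $\mathrm{val}(\tau\omega)$ over the relevant list is at most $\mathrm{val}(\tau)+\epsilon/k$ for all of them. For such lists, backward induction shows that the optimal probability grows by at most $\epsilon$. □

**Theorem 6.3** (restated Theorem 4)**.** *A $k$-round CPM of cost $C$ and error $\nu$ yields a public-coin CPM with $\lceil(k+2)/b\rceil$ rounds, cost $(C/\epsilon)^{O(b)}$ and error $2\nu+\epsilon$. If the original is public-coin, $\lceil k/b\rceil$ rounds suffice.*

*Proof.* Apply Lemma 6.1 if the coins are private, and then Lemma 6.2, both with parameter $\epsilon/5$. □
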